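# Uniform Variation Bounds with Sharp Exponents for Jung's Iterative Scheme with Regular Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung proved strong convergence of a composite iteration that minimizes a strongly convex function over the common solutions of a fixed point problem and a variational inequality in Hilbert space. This convergence has no uniform rate. We show that, for regular control sequences, the iterates nevertheless have uniformly bounded $p$-variation. Regular sequences include constant inner parameters together with weights $\alpha_n$ proportional to $n^{-s}$, $0<s\le1$. The bound requires $p\eta\lim n\alpha_n>1$, where $\eta$ is the strong monotonicity constant. Subject to this, it holds for every $p\ge2$ in the optimization setting. If the contraction in the scheme is not a gradient, it holds for $p>\pi/\arccos\kappa$, where $\kappa$ is the normalized contraction constant. None of the three thresholds can be lowered. A special case extends the square variation theorem for ergodic averages to Halpern's iteration for nonlinear nonexpansive mappings.

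## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point mapping onto $C$. We write $F(S)$ for the fixed point set of a mapping $S$. For a mapping $A$, we put
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

Strongly convergent methods for nonexpansive $S$ go back to the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$ of Halpern [1], studied further by Lions [2] and Wittmann [3]. Moudafi [4] replaced $u$ by a contraction $f$, and Marino and Xu [5] added a strongly positive operator $B$. Iiduka and Takahashi [6] inserted a projection step to reach $\Omega=F(S)\cap VI(C,A)$ for an $\alpha$-inverse-strongly monotone $A$. In 2011, Jung [7] combined these ideas in the scheme
$$
\begin{aligned}
y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu B))SP_C(x_n-\lambda_nAx_n),\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nSP_C(y_n-\lambda_nAy_n).
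\end{aligned}\tag{IS}
$$
He assumed that the three control sequences have bounded variation, that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sup\beta_n<1$, and that $\{\lambda_n\}$ stays in a compact subset of $(0,2\alpha)$. For suitably small $\gamma$, his Theorem 3.1 gives strong convergence to the solution $q$ of
$$\min_{x\in\Omega}\ \varphi(x),\qquad \varphi(x)=\frac\mu2\langle Bx,x\rangle+\frac12\|x-u\|^2-h(x),\qquad \nabla h=\gamma f.\tag{OP}$$

There is no uniform rate for $\|x_n-q\|$, even for rotations of the plane. Quantitative work on such iterations has therefore largely concerned two other notions. One is the decay of the residual $\|x_n-Sx_n\|$; see [8, 9]. The other is metastability, which locates a long interval of indices on which the iterates hardly move. Rates of metastability are due to Kohlenbach [10] for Halpern's iteration, to Körnlein [11] and Kohlenbach and Pinto [12] for steepest descent and viscosity methods, and to Dumitru and Leuştean [13] for a generalized Halpern iteration.

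More is known for linear mappings. Define the *$p$-variation* of a sequence by
$$V_p(x)=\sup_{m_0<\dots<m_N}\Big(\sum_{i=1}^N\|x_{m_i}-x_{m_{i-1}}\|^p\Big)^{1/p}.$$
Let $N_\varepsilon(x)$ be the largest number of nonoverlapping index intervals $[n,m]$ with $\|x_m-x_n\|\ge\varepsilon$. Then $N_\varepsilon(x)\le (V_p(x)/\varepsilon)^p$. A bound on $V_p$ thus gives strong convergence and a bound on the number of fluctuations, which is in general stronger information than a rate of metastability [14]. Jones, Ostrovskii and Rosenblatt [15] bounded $V_2$ for the ergodic averages of a linear contraction in Hilbert space; see also Avigad and Rute [16]. These averages are the Halpern iterates with $\alpha_n=1/(n+1)$. We know of no earlier extension of that inequality to nonlinear nonexpansive mappings.

In this paper we prove such an inequality for the full scheme (IS). Under the regularity conditions (C1)–(C4) of Section 3, Theorem 3.1 bounds $V_p(x)$ independently of the space and the mappings. Theorem 3.2 shows that the range of $p$ is exact for (OP), and exact up to one endpoint when $f$ has no potential.

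Our control conditions are narrower than Jung's, and some narrowing is unavoidable. Theorem 3.3 determines which nonincreasing weights admit any uniform fluctuation bound. Example 3.4 shows that bounded variation of $\{\lambda_n\}$ is not enough.

The proof borrows several ideas. Comparison with the fixed points of the individual steps, and the monotonicity behind the gradient case of Lemma 2.3, come from [1, 2]. Separating long and short variation is standard in ergodic theory [15, 17]. The rest of Lemma 2.3 uses the sector condition for nonsymmetric Dirichlet forms [18], and Step 6 follows the pattern of nonlinear real interpolation [19].

## 2. Preliminaries and Lemmas

The following assumptions hold throughout.

- $A:H\to H$ satisfies $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$.
- $S:C\to H$ is nonexpansive and $\Omega=F(S)\cap VI(C,A)\neq\emptyset$.
- $B$ is bounded and self-adjoint, and $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ with $\bar\gamma>0$.
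- $f:H\to H$ is $k$-Lipschitz, $u\in H$, $\mu\ge0$, $\gamma>0$, and $\gamma k<b:=1+\mu\bar\gamma$.

In [7], $A$ and $f$ are given only on $C$. Kirszbraun's theorem, applied to $I-2\alpha A$ and to $f$, extends them to $H$ with the same constants. The assumptions $\bar\gamma<1$ and $\gamma k<(1+\mu)\bar\gamma$ made there imply $\gamma k<b$.

Put
$$D=I+\mu B,\qquad Gx=Dx-\gamma f(x)-u,\qquad \eta=b-\gamma k,\qquad \kappa=\gamma k/b.$$
The mapping $G$ is Lipschitz and $\eta$-strongly monotone, and $\Omega$ is closed and convex by Lemma 2.1. Hence there is exactly one $q\in\Omega$ with
$$\langle Gq,x-q\rangle\ge0\qquad(x\in\Omega).\tag{2.1}$$
If $\gamma f=\nabla h$, then $G=\nabla\varphi$ and $q$ solves (OP).

By *structural constants* we mean $\alpha,\mu,\bar\gamma,\gamma,k$ and an upper bound for $\|B\|$. The letter $K$ denotes constants that depend only on these, on $p$, and on the control sequences. Its value may change from line to line. Standard facts on monotone operators are taken from [20].

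**Lemma 2.1.** *For $0<\lambda,\lambda'<2\alpha$, the mappings $Q_\lambda=P_C(I-\lambda A)$ and $T_\lambda=SQ_\lambda$ are nonexpansive, and $F(T_\lambda)=\Omega$. For $x\in H$ and $z\in\Omega$,*
$$\|T_\lambda x-z\|^2\le\|x-z\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-Q_\lambda x\|^2,\tag{2.2}$$
$$\|T_\lambda x-T_{\lambda'}x\|\le|1-\lambda'/\lambda|\,\|x-Q_\lambda x\|.\tag{2.3}$$

*Proof.* These facts are standard, and we recall the argument. Expanding the square shows that $I-\lambda A$ is nonexpansive. With $v=\lambda(Ax-Az)$, firm nonexpansiveness of $P_C$ gives
$$\|Q_\lambda x-z\|^2\le\|x-z\|^2-(2\alpha/\lambda-1)\|v\|^2-\|x-Q_\lambda x-v\|^2.$$
Maximizing the right side over $v$ proves (2.2), which implies $F(T_\lambda)=\Omega$. For $t=\lambda'/\lambda$, the characterization of the projection gives
$$Q_\lambda x=P_C\big(x-\lambda'Ax+(1-t)(Q_\lambda x-x)\big),$$
and (2.3) follows. ∎

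We write $V_p(\xi;I)$ for the variation of a sequence $\xi$ on an index interval $I$. It is a seminorm in $\xi$.

**Lemma 2.2.** *Let $p\ge1$, let $n_0<n_1<\cdots$, and put $I_j=[n_j,n_{j+1}]$. Then*
$$V_p(\xi;I_j)\le\big(2\max_{I_j}\|\xi\|\big)^{1-1/p}V_1(\xi;I_j)^{1/p},\tag{2.4}$$
$$V_p(\xi;[n_0,\infty))^p\le\sum_jV_p(\xi;I_j)^p+2^p\sum_j\max_{I_j}\|\xi\|^p.\tag{2.5}$$

*Proof.* Each increment on $I_j$ has norm at most $2\max_{I_j}\|\xi\|$, which gives (2.4). For (2.5), fix a partition. The increments lying inside a single block $[n_j,n_{j+1})$ are covered by the first sum. Of the remaining increments, at most one enters and at most one leaves each block. Apply $\|x-y\|^p\le2^{p-1}(\|x\|^p+\|y\|^p)$ to these. ∎

We call $p$ *admissible* if
$$p\ge2\ \text{ and $f$ is a gradient,}\qquad\text{or}\qquad p>\frac{\pi}{\arccos\kappa}.\tag{2.6}$$
In both cases $p\ge2$.

**Lemma 2.3.** *Let $p$ be admissible and $\|Gq\|\le\eta$. Suppose that $\|z_n-q\|\le1$, that $0\le c_n\le M$, and that*
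$$g(n,m):=\langle Gz_n,z_m-z_n\rangle+c_m-c_n\ge0\qquad(n\le m).$$
*Then, with $K$ depending also on $M$, every increasing sequence $\{m_i\}$ satisfies*
$$\sum_i\big(g(m_{i-1},m_i)+\|z_{m_i}-z_{m_{i-1}}\|^2\big)^{p/2}\le K.\tag{2.7}$$

*Proof.* If $G=\nabla\varphi$, strong convexity gives
$$g(n,m)+\tfrac\eta2\|z_m-z_n\|^2\le\varphi(z_m)+c_m-\varphi(z_n)-c_n.$$
The right side telescopes, and $\varphi$ is $K$-Lipschitz on the unit ball about $q$. This proves (2.7) for $p=2$, and hence for $p\ge2$.

In the second case of (2.6), choose $a$ with $2/p<a<(2/\pi)\arccos\kappa$. Write
$$(1-\zeta)^a=1-\sum_{l\ge1}\nu_l\zeta^l.$$
Then $\nu_l>0$, $\sum\nu_l=1$ and $\nu_l\le Kl^{-1-a}$. For finitely supported $\xi,\xi':\mathbb Z\to H$, set
$$\mathcal E(\xi',\xi)=\sum_{j\in\mathbb Z}\sum_{l\ge1}\nu_l\langle\xi'_j,\xi_j-\xi_{j+l}\rangle,\qquad\text{so that}\qquad \mathcal E(\xi,\xi)=\frac12\sum_{j,l}\nu_l\|\xi_{j+l}-\xi_j\|^2.$$
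This form has Fourier multiplier $(1-e^{\mathrm it})^a$, whose argument lies in $[-\pi a/2,\pi a/2]$. Plancherel's theorem in the complexification of $H$ and the Cauchy–Schwarz inequality give
$$|\mathcal E(\xi',\xi)|\le\frac{\mathcal E(\xi',\xi')^{1/2}\mathcal E(\xi,\xi)^{1/2}}{\cos(\pi a/2)}.$$

Take indices $n_1\le\dots\le n_N$. Put $\xi_j=z_{n_j}-q$ and $\xi'_j=\gamma(f(z_{n_j})-f(q))$ for $1\le j\le N$, and let both vanish for other $j$. The formula for $\mathcal E(\xi,\xi)$ shows that
$$\mathcal E(\xi',\xi')\le(\kappa b)^2\mathcal E(\xi,\xi),\qquad \mathcal E(D\xi,\xi)=\mathcal E(D^{1/2}\xi,D^{1/2}\xi)\ge b\,\mathcal E(\xi,\xi).$$
Consequently
$$b\Big(1-\frac{\kappa}{\cos(\pi a/2)}\Big)\mathcal E(\xi,\xi)\le\sum_{j=1}^N\sum_{l\ge1}\nu_l\langle Gz_{n_j}-Gq,\xi_j-\xi_{j+l}\rangle,\tag{2.8}$$
and the coefficient on the left is positive.

The terms with $j+l>N$ contribute at most $K\sum_l\nu_l\min\{l,N\}\le KN^{1-a}$. For $j+l\le N$, the inner product equals
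$$-g(n_j,n_{j+l})+s_{j+l}-s_j,\qquad s_j=c_{n_j}+\langle Gq,\xi_j\rangle.$$
Since $|s_j|\le K$, we have $|\sum_{j=1}^{N-l}(s_{j+l}-s_j)|\le Kl$. These differences therefore also contribute at most $KN^{1-a}$. Move the terms containing $g$ to the left of (2.8), where all terms are nonnegative, and keep only $l=1$. We obtain
$$\sum_{j<N}\big(g(n_j,n_{j+1})+\|z_{n_{j+1}}-z_{n_j}\|^2\big)\le KN^{1-a}.$$

Now take finitely many of the expressions in parentheses in (2.7), and apply this estimate to the $2r$ endpoints of the $r$ largest. The $r$-th largest is then at most $Kr^{-a}$. As $ap/2>1$, (2.7) follows. ∎

## 3. Main Results

We use the following control conditions.

- **(C1)** $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C2)** $0\le\beta_n\le\bar\beta<1$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.
- **(C3)** $0<\lambda_-\le\lambda_n\le\lambda_+<2\alpha$ and $\sum|\lambda_{n+1}-\lambda_n|/\sqrt{\alpha_n}<\infty$.
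- **(C4)** The numbers $\theta_n=1/\alpha_{n+1}-1/\alpha_n$ satisfy $\sum|\theta_{n+1}-\theta_n|<\infty$.

Under (C4), put $\theta=\lim\theta_n=\lim1/(n\alpha_n)$. For $\alpha_n=c(n+c')^{-s}$, condition (C4) holds with $\theta=0$ if $0<s<1$, and with $\theta=1/c$ if $s=1$.

**Theorem 3.1.** *Assume (C1)–(C4). Let $p$ be admissible in the sense of (2.6), and let $p\eta>\theta$. For every $x_1\in H$, the sequence generated by (IS) converges strongly to the solution $q$ of (2.1), and*
$$V_p(x)\le KR,\qquad R:=\|x_1-q\|+\|Gq\|.\tag{3.1}$$
*Here $K$ depends only on $p$, the structural constants and the control sequences. In particular, $N_\varepsilon(x)\le(KR/\varepsilon)^p$ for all $\varepsilon>0$.*

*Proof.* Since $\alpha_n/\alpha_{n+1}=1+\theta_n\alpha_n$, condition (C4) implies
$$\sup\Big\{\frac{\alpha_n}{\alpha_m}:\ n\le m,\ \sum_{l=n}^{m-1}\alpha_l\le1\Big\}<\infty.\tag{3.2}$$
Hence the sequence
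$$\delta_n=\alpha_n-\alpha_{n+1}+|\beta_n-\beta_{n-1}|+\frac{|\lambda_n-\lambda_{n-1}|+|\lambda_{n+1}-\lambda_n|}{\sqrt{\alpha_n}}+|\theta_{n+1}-\theta_n|$$
is summable. Fix $\tau$ with $\max\{\theta,\eta\}<\tau<p\eta$. The number $\tau$ and the last term of $\delta_n$ are not used before Step 5. Apart from them, Steps 1–4 need only (3.2) in place of (C4).

**Step 1. Normalization.** Write $Q_n=Q_{\lambda_n}$, $T_n=T_{\lambda_n}$, and
$$W_n=(1-\beta_n)I+\beta_nT_n,\qquad Y_nx=\alpha_n(u+\gamma f(x))+(I-\alpha_nD)T_nx.$$
Then $y_n=Y_nx_n$ and $x_{n+1}=W_ny_n$. The mappings $Q_n,T_n,W_n$ are nonexpansive and fix $q$. Each $Y_n$ is $K$-Lipschitz, and $Y_nq=q-\alpha_nGq$.

Choose $n_*\ge2$ with $\alpha_{n_*}\|D\|\le1$. For $n\ge n_*$ we have $\|I-\alpha_nD\|\le1-b\alpha_n$, so $Y_n$ is a $(1-\eta\alpha_n)$-contraction. It follows that all $x_n$ and $y_n$ lie in a closed ball $\mathbb B$ about $q$ of radius $KR$, with $K\ge1/\eta$, and that $Y_n\mathbb B\subset\mathbb B$ for $n\ge n_*$. This argument uses neither (C4) nor (3.2).

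The case $R=0$ is trivial. Otherwise we dilate all the data, which preserves the structural constants, so that $\mathbb B$ has radius $1$. Then $\|Gq\|\le\eta$, and we must prove $V_p(x)\le K$.

For $n\ge n_*$ define
$$U_n=T_nW_{n-1},\qquad G_nx=DU_nx-\gamma f(W_{n-1}x)-u,\qquad \Psi_n=Y_nW_{n-1}=U_n-\alpha_nG_n.$$
Thus $\Psi_n$ is a $(1-\eta\alpha_n)$-contraction of $\mathbb B$, and $y_n=\Psi_ny_{n-1}$.

**Step 2. Consecutive mappings.** We claim that there is a constant $K_0$ such that, for $x\in\mathbb B$ and $n\ge n_*$,
$$\|\Psi_{n+1}x-\Psi_nx-(\alpha_n-\alpha_{n+1})Gx\|\le K_0\delta_n\big(\alpha_n+\|x-\Psi_nx\|\big).\tag{3.3}$$

Put $\rho=\alpha_n+\|x-\Psi_nx\|$ and $x'=W_{n-1}x$. Since $\|G_nx\|\le K$, we have $\|x-T_nx'\|\le K\rho$. By (2.2),
$$\|x'-Q_nx'\|^2\le K\big(\|x-q\|^2-\|T_nx'-q\|^2\big)\le K\rho\le K\rho^2/\alpha_n.$$
So (2.3) gives $\|T_{n\pm1}x'-T_nx'\|\le K\delta_n\rho$. Next,
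$$\|x-T_{n-1}x\|\le\|x-T_nx'\|+\|T_nx'-T_{n-1}x'\|+\|x'-x\|\le K\rho+\bar\beta\|x-T_{n-1}x\|.$$
Therefore
$$\|x-T_{n-1}x\|+\|x-x'\|+\|G_nx-Gx\|\le K\rho.\tag{3.4}$$

In particular $\|x-Q_nx\|\le K\rho/\sqrt{\alpha_n}$, and (2.3) gives $\|T_nx-T_{n-1}x\|\le K\delta_n\rho$. It follows in turn that $\|W_nx-W_{n-1}x\|$, $\|U_{n+1}x-U_nx\|$ and $\|G_{n+1}x-G_nx\|$ are at most $K\delta_n\rho$. The vector on the left of (3.3) equals
$$(U_{n+1}x-U_nx)-\alpha_{n+1}(G_{n+1}x-G_nx)+(\alpha_n-\alpha_{n+1})(G_nx-Gx),$$
which proves the claim.

**Step 3. The fixed points of $\Psi_n$.** Choose $n_0\ge n_*$ such that $\alpha_{n_0}\le\frac12$, $K_0\sum_{n\ge n_0}\delta_n\le\frac12$, and $\theta_n\le\tau$ for $n\ge n_0$. For $n\ge n_0$, let $z_n\in\mathbb B$ be the fixed point of $\Psi_n$. Let $\delta(n,m)$ be the sum of $\delta_l$ over $\min\{n,m\}\le l<\max\{n,m\}$.

Fix $n,m\ge n_0$, in either order. Put $\bar\alpha=\max\{\alpha_n,\alpha_m\}$, and let $\rho$ be the maximum of $\|z_n-\Psi_lz_n\|$ over $l$ between $n$ and $m$. For such $l$, summing (3.3) at $x=z_n$ gives
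$$\|\Psi_lz_n-z_n-(\alpha_n-\alpha_l)Gz_n\|\le K_0\delta(n,l)(\bar\alpha+\rho).$$
Thus $\rho\le K\bar\alpha+\rho/2$, and so
$$\|\Psi_mz_n-z_n-(\alpha_n-\alpha_m)Gz_n\|\le K\max\{\alpha_n,\alpha_m\}\,\delta(n,m).\tag{3.5}$$

Now let $n<m$, $\Delta=z_m-z_n$ and $t=\alpha_m/\alpha_n\le1$. The mapping $I-\Psi_m$ is $\eta\alpha_m$-strongly monotone, so $\langle\Psi_mz_n-z_n,\Delta\rangle\ge\eta\alpha_m\|\Delta\|^2$. By (3.5),
$$(1-t)\langle Gz_n,\Delta\rangle\ge\eta t\|\Delta\|^2-K\delta(n,m)\|\Delta\|.$$
By (3.2), there is $t_*\in(0,\frac12]$ with $\alpha_{l+1}\ge t_*\alpha_l$ for all $l$. If $t<t_*$, the last inequality gives $\langle Gz_n,\Delta\rangle\ge-K\delta(n,m)$. If $t\ge t_*$, then
$$\|\Delta\|\le K\delta(n,m)\qquad\text{or}\qquad(1-t)\langle Gz_n,\Delta\rangle\ge\tfrac12\eta t_*\|\Delta\|^2>0,$$
and the same lower bound follows.

Hence Lemma 2.3 applies with $c_n=K_1\delta(n_0,n)$, for a sufficiently large constant $K_1\ge1$. Let $g$ be the corresponding function. Then (2.7) holds, and in particular $V_p(z)\le K$. For $m=n+1$, the alternative above also yields
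$$\|z_{n+1}-z_n\|\le K\delta_n+K\big[(1-\alpha_{n+1}/\alpha_n)\,g(n,n+1)\big]^{1/2}.\tag{3.6}$$

**Step 4. Estimates on blocks.** Put $t_n=\sum_{l=n_0}^{n-1}\alpha_l$, and let $n_j$ be the first $n\geq n_0$ with $t_n\ge j$. Then $j\le t_{n_j}<j+\frac12$. Set $I_j=[n_j,n_{j+1}]$ and $\ell_0=1$. For $j\ge1$, write $r=n_{j-1}$, $s=n_{j+2}$ and $J_j=[r,s]$, and define $\ell_j\ge0$ by
$$\ell_j^2=g(r,s)+(c_s-c_r)+\big(\operatorname{diam}\{z_n:n\in J_j\}\big)^2.$$
Applying (2.7) separately to the three residue classes of $j$ modulo $3$, we get
$$\sum_j\ell_j^p\le K.\tag{3.7}$$
In particular $\ell_j^2\le K\ell_j$. Also $\alpha_r\le K\alpha_s$, by a bounded number of applications of (3.2).

Let $\Lambda=V_1(z;J_j)$ and $\Sigma=\sum_{n=r}^{s-1}g(n,n+1)$. Since $\sum_{n=r}^{s-1}(1-\alpha_{n+1}/\alpha_n)\le\log(\alpha_r/\alpha_s)\le K$, inequality (3.6) gives $\Lambda\le K\ell_j+K\sqrt\Sigma$. On the other hand,
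$$\Sigma=g(r,s)+\sum_{n=r}^{s-1}\langle Gz_n-Gz_r,z_{n+1}-z_n\rangle\le\ell_j^2+K\ell_j\Lambda.$$
Hence $\Lambda\le K\ell_j$ and $\Sigma\le K\ell_j^2$. For $l\in J_j$, it follows that
$$\sum_{n=r}^{s-1}|\langle Gz_l,z_{n+1}-z_n\rangle|\le\Sigma+(c_s-c_r)+K\ell_j\Lambda\le K\ell_j^2.$$
We have shown that
$$V_1(z;J_j)\le K\ell_j,\qquad|\langle Gz_l,z_m-z_n\rangle|\le K\ell_j^2\quad(l,m,n\in J_j).\tag{3.8}$$

Call a sequence in $\mathbb B$ an *orbit* if it satisfies $w_{n+1}=\Psi_nw_n$ from its initial index on. By the contraction property and (3.3), every orbit satisfies
$$\|w_{n+1}-z_{n+1}\|\le e^{-\eta\alpha_n}\|w_n-z_n\|+\|z_{n+1}-z_n\|,\tag{3.9}$$
$$\|w_{n+2}-w_{n+1}-(\alpha_n-\alpha_{n+1})Gw_{n+1}\|\le(1-\eta\alpha_n+K_0\delta_n)\|w_{n+1}-w_n\|+K_0\delta_n\alpha_n.\tag{3.10}$$

**Step 5. The speed of an orbit.** Let $j\ge1$, and let $w$ be an orbit defined at least from $n_j$ on. Put
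$$v_n=\frac{w_{n+1}-w_n}{\alpha_n},\qquad\sigma=\max_{n\in I_j}\|v_n\|,\qquad E=\ell_j+\|w_{n_j}-z_{n_j}\|.$$
We claim that, with $\chi_n=\exp((\tau-\eta)\alpha_n+K_2\delta_n)\ge1$ for a suitable constant $K_2$,
$$\sigma\le P_j\|v_{n_j}\|+KE,\qquad P_j=\prod_{n=n_j}^{n_{j+1}-1}\chi_n.\tag{3.11}$$
The error term must be proportional to $E$, although the vector $Gw_{n+1}$ in (3.10) is not small. To achieve this we first estimate the affine function $\psi(x)=\langle Gz_{n_j},x-z_{n_j}\rangle$ along the orbit.

Let $\bar\theta=\min_{r\le n<s}\theta_n\ge0$. Then $0\le\theta_n-\bar\theta\le\ell_j^2$ for $r\le n<s$. Take $n\in I_j$, $x\in\{w_n,w_{n+1}\}$ and $m\in J_j$. Since $\Psi_n$ is a contraction fixing $z_n$, (3.8) and (3.9) give
$$\|x-\Psi_nx\|\le\alpha_n\sigma,\qquad\|x-z_m\|\le KE.$$
Monotonicity of $I-\Psi_n$ at the points $x$ and $z_m$, together with (3.5), yields
$$\Big(1-\frac{\alpha_m}{\alpha_n}\Big)\langle Gz_m,x-z_m\rangle\le KE(\sigma+E).$$
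The first factor is nonnegative for $m=s$ and nonpositive for $m=r$. In both cases $|t_m-t_n|\ge\frac12$, so its absolute value is
$$\alpha_m\Big|\frac1{\alpha_m}-\frac1{\alpha_n}\Big|\ge\alpha_m|m-n|\,\bar\theta\ge\bar\theta/K.$$
Moreover, $|\langle Gz_m,x-z_m\rangle-\psi(x)|\le KE^2$ by (3.8). Using $m=s$ for an upper bound and $m=r$ for a lower bound, we conclude that
$$\bar\theta\,|\psi(w_n)|\le KE(\sigma+E)\qquad(n_j\le n\le n_{j+1}+1).\tag{3.12}$$

Now let $n_j\le n<n_{j+1}$. Dividing (3.10) by $\alpha_{n+1}$ gives
$$\|v_{n+1}-\theta_n\alpha_nGw_{n+1}\|\le\chi_n\|v_n\|+K\delta_n.$$
Replace $\theta_n$ by $\bar\theta$, $\alpha_n$ by $\alpha_{n+1}$, and $Gw_{n+1}$ by $Gz_{n_j}$ on the left. This gives
$$\|v_{n+1}-\bar\theta\alpha_{n+1}Gz_{n_j}\|\le\chi_n\|v_n\|+\rho_n,\qquad\rho_n=K(\delta_n+\alpha_nE),$$
and the sum of the $\rho_n$ over the block is at most $KE$. Squaring, and using $\alpha_{n+1}v_{n+1}=w_{n+2}-w_{n+1}$, we obtain
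$$\|v_{n+1}\|^2\le\chi_n^2\|v_n\|^2+2\bar\theta\big(\psi(w_{n+2})-\psi(w_{n+1})\big)+K\rho_n(\sigma+E).$$

Multiply by $(\chi_{n_j}\cdots\chi_n)^{-2}$ and sum over $n$ from $n_j$ to any index below $n_{j+1}$. These weights are nonincreasing and at most $1$. By summation by parts and (3.12), the terms containing $\psi$ contribute at most $KE(\sigma+E)$. Since $P_j\le K$, we arrive at
$$\sigma^2\le P_j^2\|v_{n_j}\|^2+KE(\sigma+E).$$
Solving this quadratic inequality for $\sigma$ proves (3.11).

**Step 6. The variation bound.** Let $w^0_n=y_{n-1}$ for $n\ge n_0$. For $i\ge1$, let $w^i$ be the orbit that starts from $z_{n_i}$ at time $n_i$; its initial speed is zero. Denote by $\sigma^i_j$ the quantity $\sigma$ for $w^i$ on $I_j$. On $I_0$ we have the trivial bounds $\|w^0-z\|\le2\ell_0$, $V_1(z;I_0)\le K\ell_0$ and $\sigma^0_0\le2/\alpha_{n_1}\le K\ell_0$.

For $0\le i\le j$, (3.8) and (3.9) give
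$$\max_{I_j}\|w^i-z\|\le K\sum_{m=i}^je^{-\eta(j-m)}\ell_m.\tag{3.13}$$
Iterate (3.11), using (3.13) and $P_{m+1}\cdots P_j\le Ke^{(\tau-\eta)(j-m)}$. This yields
$$\sigma_j^i\le K\sum_{m=i}^je^{(\tau-\eta)(j-m)}\sum_{l=i}^me^{-\eta(m-l)}\ell_l\le K\sum_{l=i}^je^{(\tau-\eta)(j-l)}\ell_l.\tag{3.14}$$
Put $L_i=\sum_{l\ge i}e^{-(\tau-\eta)(l-i)}\ell_l$. Since $\tau>\eta$, Young's convolution inequality and (3.7) give $\sum L_i^p\le K$.

On $I_j$ we decompose
$$w^0-z=\sum_{i=0}^jd^i,\qquad d^i=w^i-w^{i+1}\ \ (i<j),\qquad d^j=w^j-z.$$
By (3.13), the orbits $w^i$ and $w^{i+1}$ are at distance at most $K\ell_i$ at time $n_{i+1}$, and afterwards their distance contracts. The length of $w^i$ on $I_j$ is at most $\frac32\sigma_j^i$. Together with (3.8) and (3.14), this gives, for $0\le i\le j$,
$$\max_{I_j}\|d^i\|\le Ke^{-\eta(j-i)}\ell_i,\qquad V_1(d^i;I_j)\le Ke^{(\tau-\eta)(j-i)}L_i.\tag{3.15}$$
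By (2.4) and $\ell_i\le L_i$,
$$V_p(w^0-z;I_j)+\max_{I_j}\|w^0-z\|\le K\sum_{i=0}^je^{-(\eta-\tau/p)(j-i)}L_i.$$

Since $\tau<p\eta$, Young's inequality shows that the $p$-th powers of the right side have sum at most $K$. Hence $\|w_n^0-z_n\|\to0$, and $V_p(w^0-z)\le K$ by (2.5). Adding $V_p(z)\le K$ and the first $n_0$ terms, we get $V_p(y)\le K$. Finally, (2.3) gives
$$\|x_{m+1}-x_{n+1}\|\le\|y_m-y_n\|+K\big(|\beta_m-\beta_n|+|\lambda_m-\lambda_n|\big),$$
so $V_p(x)\le K$. This proves (3.1).

**Step 7. The limit.** Since $V_p(z)<\infty$, the sequence $\{z_n\}$ converges strongly to some $z_\infty$. By (3.4) with $x=z_n$,
$$\|z_n-T_{n-1}z_n\|+\|G_nz_n-Gz_n\|\le K\alpha_n.$$
As $\{\lambda_n\}$ converges, Lemma 2.1 gives $z_\infty\in\Omega$. For $x\in\Omega$, monotonicity of $I-U_n$ gives
$$\alpha_n\langle G_nz_n,z_n-x\rangle=-\langle z_n-U_nz_n,z_n-x\rangle\le0.$$
Thus $z_\infty$ solves (2.1), and $z_\infty=q$. Step 6 now gives $y_n\to q$, and therefore $x_n\to q$. ∎

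The next result shows that the thresholds for $p$ are sharp for every choice of the constants and of regular control sequences.

**Theorem 3.2.** *Fix the structural constants, control sequences satisfying (C1)–(C4), and $p\ge1$. In each of the following cases there are data with $C=H$, $A=0$, $B=\bar\gamma I$ and linear $f$ for which $V_p(x)=\infty$:*

*(a) $p<2$;*

*(b) $2\le p<\pi/\arccos\kappa$;*

*(c) $p\ge2$ and $p\eta\le\theta$.*

*In cases (a) and (c), $f$ is a gradient. Consequently, (3.1) holds for all instances of (OP) if and only if $p\ge2$ and $p\eta>\theta$.*

*Proof.* It suffices to find examples in which $x_1,u,q$ stay bounded and $V_p(x)$ is arbitrarily large. Indeed, dilate an example with $V_p(x)\ge4^m$ by $2^{-m}$, and take the orthogonal sum over $m$. The scheme acts separately on the summands, so the sum has infinite $p$-variation.

**Step 1. Prescribing points near the sequence.** Let $x_1=u=0$, and suppose that $\xi_1,\dots,\xi_N$ satisfy
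$$\langle G\xi_i,\xi_j-\xi_i\rangle>0\qquad(i<j).\tag{3.16}$$
We construct $S$ such that $q=\xi_N$ and the iterates pass, in order, as close as we wish to $\xi_1,\dots,\xi_N$.

Choose $\varrho\in(0,1)$ such that $\langle tG\xi_i-t'G\xi_j,\xi_j-\xi_i\rangle\ge0$ whenever $i<j$ and $0\le t'\le\varrho t$. Choose $n_*\le l_1<m_1<\dots<l_N<m_N$ with $\alpha_{l_{i+1}}\le\varrho(1-\bar\beta)\alpha_{m_i}$. Then the set
$$\{(\xi_i,-tG\xi_i):1\le i\le N,\ (1-\bar\beta)\alpha_{m_i}\le t\le\alpha_{l_i}\}\cup\{(\xi_N,0)\}$$
is monotone. Extend it to a maximal monotone operator $M$, and put $S=(I+M)^{-1}$. By Minty's theorem, $S$ is nonexpansive on $H$. We have $S(\xi_i-tG\xi_i)=\xi_i$ for the indicated $t$. Also $\xi_N\in F(S)=M^{-1}0$, and monotonicity shows that $\xi_N$ solves (2.1).

For $l_i<n\le m_i$, put $\bar x_n=\xi_i-(1-\beta_{n-1})\alpha_{n-1}G\xi_i$. For $l_i<n<m_i$ we have
$$S\bar x_n=\xi_i,\qquad W_n(\xi_i-\alpha_nG\xi_i)=\bar x_{n+1},$$
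and hence
$$\|x_{n+1}-\bar x_{n+1}\|\le(1-\eta\alpha_n)\|x_n-\bar x_n\|+\gamma k\,\alpha_n\alpha_{l_1}\|G\xi_i\|.$$
By Step 1 of the preceding proof, $\{x_n\}$ is bounded independently of $S$. So $x_{m_i}$ is arbitrarily close to $\xi_i$ once $l_1$ and all the sums $\sum_{l_i<n<m_i}\alpha_n$ are large enough.

**Step 2. Case (a).** Take $f=0$, so that $G=bI$. With orthonormal vectors $e_0,e_1,\dots$, put
$$\xi_j=\frac jN e_0+\frac{e_1+\dots+e_j}{\sqrt N}.$$
These points are bounded and satisfy (3.16). Moreover, $\sum\|\xi_{j+1}-\xi_j\|^p\ge(N-1)N^{-p/2}\to\infty$.

**Step 3. Case (b).** Choose $a$ with $(2/\pi)\arccos\kappa<a<2/p\le1$. Let $X$ be a positive $a$-stable random variable [21], normalized so that
$$\mathbb E\,e^{-\mathrm itX}=\exp(-t^ae^{\mathrm i\pi a/2})\qquad(t\ge0).$$
Regard the complex $L^2$ space of its law as a real Hilbert space, and put $\xi(t)=e^{\mathrm itX}$.

Let $\vartheta=\arcsin\kappa$ and $\zeta=b\cos\vartheta\,e^{\mathrm i\vartheta}$. Since $|b-\zeta|=\gamma k$, the mapping $f=\gamma^{-1}(b-\zeta)I$ is $k$-Lipschitz, and $G=\zeta I$. As $s\downarrow0$, independently of $t$,
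$$\langle G\xi(t),\xi(t+s)-\xi(t)\rangle=-|\zeta|s^a\cos(\vartheta+\pi a/2)+O(s^{2a}),$$
$$\|\xi(t+s)-\xi(t)\|^2=2s^a\cos(\pi a/2)+O(s^{2a}).$$
Here $\pi/2<\vartheta+\pi a/2<\pi$. Thus, for a fixed small $s_0>0$, the unit vectors $\xi_j=\xi(js_0/N)$ satisfy (3.16). The sum $\sum\|\xi_{j+1}-\xi_j\|^p$ has order $N^{1-ap/2}$, which tends to infinity.

**Step 4. Case (c).** Take $H=\mathbb C$, $S=e^{\mathrm i\omega}I$ with small $\omega>0$, $f=kI$, $u=\eta$ and $x_1=1$. Then $q=0$, the iterates are bounded uniformly in $\omega$, and
$$x_{n+1}=e^{\mathrm i(1+\beta_n)\omega}x_n+\eta\alpha_n(1-x_n)+O(\omega^2+\omega\alpha_n).\tag{3.17}$$
Put $c=\eta/\theta\le1/p$ and $\varsigma=1+\lim\beta_n$, and interpolate the points $(n\omega,x_n)$ linearly. Since $n\alpha_n\to1/\theta$, the interpolants are uniformly Lipschitz on compact subsets of $(0,\infty)$. Along a sequence $\omega\to0$, they converge locally uniformly to a bounded solution of
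$$Z'=\mathrm i\varsigma Z+\frac ct(1-Z).$$
The only solution that is bounded near $0$ is
$$Z(t)=c\,t^{-c}e^{\mathrm i\varsigma t}\int_0^ts^{c-1}e^{-\mathrm i\varsigma s}\,ds.$$
As $0<c<1$, the integral tends to $\Gamma(c)(\mathrm i\varsigma)^{-c}\ne0$ when $t\to\infty$. The increment of $Z$ between $m\pi/\varsigma$ and $(m+1)\pi/\varsigma$ therefore has order $m^{-c}$. Since $\sum m^{-cp}=\infty$, the variation $V_p(x)$ is unbounded as $\omega\to0$. ∎

Without (C4) we do not identify the best exponent, but we can still decide whether a uniform bound exists.

**Theorem 3.3.** *Fix the structural constants and control sequences satisfying (C1)–(C3). The following are equivalent.*

*(a) For each $\varepsilon>0$, $N_\varepsilon(x)$ is bounded uniformly over all data with $R\le1$.*

*(b) Inequality (3.1) holds for all data, for some $p<\infty$ and some $K$.*

*(c) Condition (3.2) holds.*

*Proof.* Clearly (b) implies (a).

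Assume (c), and omit the last term of $\delta_n$ and the requirement $\theta_n\le\tau$. Steps 1–4 of the proof of Theorem 3.1 remain valid for every admissible exponent, as do (3.13) and the first estimate in (3.15). Iterating (3.10) gives $\|w^i_{n+1}-w^i_n\|\le K\alpha_{n_i}$ for $n\ge n_i$. By (3.2), there is therefore $\tau'<\infty$, depending only on $\{\alpha_n\}$, such that
$$V_1(d^i;I_j)\le K\alpha_{n_i}/\alpha_{n_{j+1}}\le Ke^{\tau'(j-i)}.$$
Choose $p$ with $p-1>\max\{\tau'/\eta,\ \pi/\arccos\kappa\}$. By (2.4),
$$V_p(d^i;I_j)+\max_{I_j}\|d^i\|\le K\ell_i^{1-1/p}\exp\Big(-\frac{(p-1)\eta-\tau'}{p}(j-i)\Big).$$
Since $\sum\ell_i^{p-1}\le K$ by (3.7), the rest of Step 6 proves (b).

Suppose that (c) fails, and fix a small $\varrho>0$. Subdividing the intervals in (3.2), we find pairs $n<m$ with $\sum_{l=n}^{m-1}\alpha_l\le\varrho$ for which both $n$ and $\alpha_n/\alpha_m$ are arbitrarily large. Consider example (3.17) with $\omega=\varrho\alpha_n$. For $l\le n$,
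$$|x_{l+1}-1|\le|1-\eta\alpha_l|\,|x_l-1|+K\varrho\alpha_l,$$
so $|x_n-1|\le K\varrho$.

Put $N=\lfloor\varrho\min\{\alpha_m^{-1},\omega^{-2}\}\rfloor$. Then $\sum_{l=n}^{n+N-1}\alpha_l\le2\varrho$ and $N\omega^2\le\varrho$. By (3.17),
$$\Big|x_j-\exp\Big(\mathrm i\omega\sum_{l=n}^{j-1}(1+\beta_l)\Big)\Big|\le K\varrho\qquad(n\le j\le n+N).$$
Choose $\varrho$ so that $K\varrho\le\frac14$. Along our pairs, $\omega\to0$ and $N\omega\to\infty$. Hence $N_1(x)\to\infty$, while $R=1+\eta$. After a dilation, this contradicts (a). ∎

**Example 3.4.** The power $\frac12$ in (C3) cannot be reduced. Fix $0<s<\frac12$ and take
$$H=C=\mathbb C,\quad B=\bar\gamma I,\quad f=0,\quad u=b,\quad x_1=1,\quad\beta_n=0,\quad\alpha_n=\frac1{b(n+1)}.$$
For small $\omega>0$, let $S=e^{\mathrm i\omega}I$ and $A=(1-e^{-2\mathrm i\omega})I$, so that $\alpha=\frac12$ and $q=0$. For $8^j\le n<8^{j+1}$, put $\lambda_n=\frac12$ if $j$ is even and $\lambda_n=\frac12(1-8^{-js})$ if $j$ is odd. Then $\sum|\lambda_{n+1}-\lambda_n|\alpha_n^{-s'}<\infty$ for every $s'<s$. In particular, all of Jung's control conditions hold.

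Let $m=8^j$. On $[m,8m)$, the mapping $T_n$ is multiplication by the constant $\zeta=\cos\omega+\mathrm i(1-2\lambda_m)\sin\omega$. We have $|x_n|\le1$ and
$$8m\,x_{8m}=\zeta^{7m}m\,x_m+\sum_{l=0}^{7m-1}\zeta^l.$$
If $j$ is even and $8m\omega^2\le1$, every term of the sum is at least $\frac12$, so $|x_{8m}|\ge\frac5{16}$. If $j$ is odd and $m^{1-s}\sin\omega\ge2$, the sum has modulus at most $2/|1-\zeta|\le m$, so $|x_{8m}|\le\frac14$.

Because $1/(1-s)<2$, the number of consecutive $j$ satisfying both size restrictions tends to infinity as $\omega\to0$. Thus $N_{1/16}(x)$ is unbounded, while $R=1+b$.

We now specialize to Halpern's iteration.

**Corollary 3.5.** *Let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$. Let $c>\frac12$, $x_1=u\in C$, and*
$$x_{n+1}=\frac{c}{n+c}\,u+\frac{n}{n+c}\,Tx_n.$$
*There is a constant $K_c$, depending only on $c$, such that every increasing sequence $\{m_i\}$ satisfies*
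$$\sum_i\|x_{m_{i+1}}-x_{m_i}\|^2\le K_c\operatorname{dist}(u,F(T))^2.$$
*No such constant exists for $0<c\le\frac12$.*

*Proof.* Take $S=T$, $A=0$, $f=0$, $k=\mu=0$, $\beta_n=0$ and constant $\lambda_n$. Then $\eta=1$, $\theta=1/c$, $q=P_{F(T)}u$ and $R=2\|u-q\|$. Apply Theorem 3.1 with $p=2$. The last assertion follows from Theorem 3.2(c), whose example has $x_1=u$ in this case. ∎

**Remark 3.6.** (1) For $c=1$ and linear $T$, we have $x_n=\frac1n\sum_{l<n}T^lu$. Corollary 3.5 then reduces, apart from the value of the constant, to the inequality of [15].

(2) When $\theta=0$, the critical exponent is $2$ if $f$ has a potential and $\pi/\arccos\kappa$ for general $f$. The latter tends to infinity as $\kappa\to1$. Strong convergence alone does not distinguish the two situations.

(3) We leave open whether (3.1) holds at $p=\pi/\arccos\kappa$ when $f$ is not a gradient.

## 4. Applications

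We first treat the common fixed point problem considered in [7, Section 4]. A mapping $T:H\to H$ is a *strict pseudocontraction* with constant $\xi\in[0,1)$ if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\xi\|(I-T)x-(I-T)y\|^2\qquad(x,y\in H).$$

**Theorem 4.1.** *Let $T$ be such a mapping, and let $S:H\to H$ be nonexpansive with $F(S)\cap F(T)\ne\emptyset$. Assume (C1)–(C4) with $2\alpha=1-\xi$, and suppose that $\gamma f=\nabla h$ and $2\eta>\theta$. Define*
$$
\begin{aligned}
y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu B))S\big((1-\lambda_n)x_n+\lambda_nTx_n\big),\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nS\big((1-\lambda_n)y_n+\lambda_nTy_n\big).
\end{aligned}
$$
*Then $\{x_n\}$ converges strongly to the minimizer $q$ of $\varphi$ on $F(S)\cap F(T)$, and $V_2(x)\le KR$.*

*Proof.* Expanding the defining inequality shows that $A=I-T$ is $\frac{1-\xi}2$-inverse-strongly monotone. Since $VI(H,A)=F(T)$, Theorem 3.1 applies with $C=H$ and $p=2$. ∎

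Our second application is a rate of metastability.

**Theorem 4.2.** *Under the hypotheses of Theorem 3.1, let $\varepsilon>0$ and $N=\lfloor(KR/\varepsilon)^p\rfloor$, with $K$ as in (3.1). Let $\Phi:\mathbb N\to\mathbb N$ satisfy $\Phi(n)>n$ for all $n$. Then some $n\in\{1,\Phi(1),\dots,\Phi^N(1)\}$ satisfies*
$$\|x_l-x_m\|<\varepsilon\qquad\text{for all }l,m\in[n,\Phi(n)].$$

*Proof.* Otherwise, each of $N+1$ nonoverlapping intervals contains an increment of norm at least $\varepsilon$. This gives $V_p(x)^p\ge(N+1)\varepsilon^p>(KR)^p$, contrary to (3.1). ∎

**Remark 4.3.** The results of [10–13] allow parameter sequences that we exclude, and some of them hold beyond Hilbert space. Under our hypotheses, Theorem 4.2 iterates only the given function $\Phi$. For (OP) with $2\eta>\theta$, it does so $O((R/\varepsilon)^2)$ times.

## References

[1] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

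[2] P.-L. Lions, Approximation de points fixes de contractions, *C. R. Acad. Sci. Paris Sér. A* 284 (1977), 1357–1359.

[3] R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.* 58 (1992), 486–491.

[4] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* 241 (2000), 46–55.

[5] G. Marino and H.-K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* 318 (2006), 43–52.

[6] H. Iiduka and W. Takahashi, Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings, *Nonlinear Anal.* 61 (2005), 341–350.

[7] J. S. Jung, A general iterative approach to variational inequality problems and optimization problems, *Fixed Point Theory Appl.* 2011, Article ID 284363.

[8] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* 27 (2017), 640–660.

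[9] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021), 405–418.

[10] U. Kohlenbach, On quantitative versions of theorems due to F. E. Browder and R. Wittmann, *Adv. Math.* 226 (2011), 2764–2795.

[11] D. Körnlein, Quantitative strong convergence for the hybrid steepest descent method, arXiv:1610.00517.

[12] U. Kohlenbach and P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, *J. Math. Anal. Appl.* 507 (2022), 125823.

[13] N. Dumitru and L. Leuştean, Rates of metastability for a generalization of the Halpern iteration, arXiv:2611.27798.

[14] U. Kohlenbach and P. Safarik, Fluctuations, effective learnability and metastability in analysis, *Ann. Pure Appl. Logic* 165 (2014), 266–304.

[15] R. L. Jones, I. V. Ostrovskii and J. M. Rosenblatt, Square functions in ergodic theory, *Ergodic Theory Dynam. Systems* 16 (1996), 267–305.

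[16] J. Avigad and J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, *Ergodic Theory Dynam. Systems* 35 (2015), 1009–1027.

[17] R. L. Jones, A. Seeger and J. Wright, Strong variational and jump inequalities in harmonic analysis, *Trans. Amer. Math. Soc.* 360 (2008), 6711–6742.

[18] Z.-M. Ma and M. Röckner, *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms*, Springer, 1992.

[19] L. Tartar, Interpolation non linéaire et régularité, *J. Funct. Anal.* 9 (1972), 469–489.

[20] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[21] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
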